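# Noise-Constrained Inference for BNN+LV Is Accurate Down to the Output Noise, and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise Constrained Approximate Inference (NCAI) fits a Bayesian Neural Network with Latent Variables (BNN+LV) by Gaussian variational inference, while forcing the inferred latent inputs to follow the prior and to be independent of the observed inputs. We ask how much bias survives these constraints when data and network capacity are unlimited. We prove that the learned predictive is within $O(\sigma)$ of the truth in Wasserstein distance, where $\sigma$ is the model's output noise level. This holds for every data distribution with finite variance, and the constant depends only on the latent and output dimensions. The order is sharp even for a well-specified model: on well-separated modes, NCAI recovers the mode probabilities but counts the output noise twice. We also give a guarantee for penalized constraints. Finally, we show that matching the prior without enforcing independence can produce arbitrarily large errors.

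## 1 Introduction

A BNN+LV explains an output by $y=f(x,z;W)+\sigma\epsilon$, where the latent input $z$ and the noise $\epsilon$ are independent standard Gaussians (Depeweg et al., 2018). Passing $z$ through the network lets the model represent skewed, multimodal and input-dependent noise.

Yacoby, Pan and Doshi-Velez (2022) observed that mean-field inference for this model often returns latent inputs that depend on $x$ and do not follow the prior. Their method, NCAI, restricts the variational family to rule out both defects. They support it with experiments, and with the observation that the true posterior satisfies the constraints.

The true posterior, however, is generally not Gaussian. Constrained Gaussian inference therefore has a target of its own, and we ask how far that target can be from the truth. Our contributions are as follows.

**A. (Guarantee) The constraints remove all bias above the scale of the output noise.** With $L$ outputs and $d$ latent inputs, the squared Wasserstein error is at most $C\sigma^2(L+d\log 2d)$ for an absolute constant $C$ (Theorem 1). The bound does not depend on the spread, smoothness or number of modes of the data.

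**B. (Remaining Bias) At that scale, NCAI is inconsistent.** On well-separated modes of variance $\sigma^2$, it learns modes of variance $2\sigma^2$ (Theorem 3). Its worst-case error is thus of exact order $\sigma\sqrt L$ whenever $d\log 2d=O(L)$.

**C. (Constraints) The constraints can be softened, but not dropped.** A weaker guarantee holds for finite penalties (Theorem 4). If only the aggregated posterior is constrained, the optimum invents a strong dependence of $y$ on $x$ where none exists (Theorem 5).

## 2 Related Work

**Matching the aggregated posterior.** This constraint appears in adversarial and Wasserstein autoencoders (Makhzani et al., 2015; Tolstikhin et al., 2018). From the latter we take the fact that, under it, reconstruction error bounds transport distance. This does not settle our question, because the evidence lower bound (ELBO) trades reconstruction error against a KL term that can be arbitrarily large. With unrestricted posteriors, the constrained objective is an entropic transport cost, which Rigollet and Weed (2018) relate to maximum-likelihood deconvolution.

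**Global optima with Gaussian posteriors.** Dai and Wipf (2019) show that Gaussian variational autoencoders can recover an everywhere positive density as $\sigma\to0$, given at least as many latent inputs as outputs. Rezende and Viola (2018) describe latent "holes" in which the ELBO leaves the decoder free. Yacoby et al. (2020) give conditions under which global optima misestimate the data, and Kalinin (2026) studies latent geometry for data made of class prototypes. We know of no earlier error bound for Gaussian posteriors that is uniform over data distributions at fixed $\sigma$.

**Tools.** We use the rate-distortion reading of the ELBO (Alemi et al., 2018). Our main lemma is an analogue of successive refinement (Lastras and Berger, 2001) for encoders that must stay Gaussian and average exactly to the prior. Its proof borrows the auxiliary variable of slice sampling (Neal, 2003) and the classical representation of a Gaussian as a mixture by stopping Brownian motion. The pairing behind Theorem 5 is the known optimal map for repulsive transport on the line (Seidl, 1999; Colombo et al., 2015).

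## 3 Background and Notation

Let $P_x$ be the true law of $y\in\mathbb R^L$ given $x$, and assume $\mathbb E|y|^2<\infty$. The prior is $\gamma=\mathcal N(0,I_d)$, with density $\varphi$, and $\Phi$ is the univariate normal distribution function. The variance of a vector is the trace of its covariance. We write $\mathbb B(z,r)$ for an open ball and $W_2$ for the quadratic Wasserstein distance.

**The population objective.** As in Yacoby et al. (2022), each observation has its own posterior $q_\theta=\mathcal N(m,s^2I_d)$, with $\theta=(m,s)$. Accordingly, an *encoder* is a random $\theta$ distributed jointly with $(x,y)$. We set $z=m+s\xi$, with $\xi\sim\gamma$ independent of everything else. A *solution* is an encoder together with a measurable decoder $f(x,z)$. Its distortion, rate and loss are

$$D=\mathbb E|y-f(x,z)|^2,\qquad R=\mathbb E\,\mathrm{KL}(q_\theta\|\gamma),\qquad \mathcal L=\frac{D}{2\sigma^2}+R.$$

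Up to a constant, $\mathcal L$ is the negative ELBO per observation. We omit the KL term on the weights, which is divided by the sample size. The predictive $\widehat P_x$ is the law of $f(x,z^*)+\sigma\epsilon$ with $z^*\sim\gamma$.

**NCAI.** A solution is *feasible* if it satisfies both constraints:

- **Constraint 1:** $z$ is independent of $x$.
- **Constraint 2:** $z\sim\gamma$.

A feasible solution is *$\eta$-optimal* if its loss is within $\eta$ of the infimum over feasible solutions. LeakyReLU networks are dense in $L^2(p_x\otimes\gamma)$, so restricting to them leaves this infimum unchanged.

**Two consequences of the constraints.** Constraint 2 forces $s\le1$ almost surely, since otherwise $\mathbb E e^{|z|^2/2s_0^2}=\infty$ for some $s_0>1$. It also gives $\mathbb E|m|^2+d\,\mathbb Es^2=d$, and hence

$$R=d\,\mathbb E\log(1/s).\tag{1}$$

For a feasible solution, $(y,\ f(x,z)+\sigma\epsilon)$ couples $P_x$ with $\widehat P_x$. Therefore

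$$\mathbb E_xW_2^2(\widehat P_x,P_x)\le D+L\sigma^2.\tag{2}$$

## 4 Asymptotic Bias of NCAI

### 4.1 The Bias Is at Most of the Order of the Output Noise

Put $\Lambda=L+d\log(2d)$.

**Theorem 1 (Distribution-Free Guarantee for NCAI).** *There is an absolute constant $C$ with the following property. For all $d,L\ge1$, all $\sigma>0$ and every data distribution with $\mathbb E|y|^2<\infty$, every $\eta$-optimal solution satisfies*

$$\mathbb E_xW_2^2(\widehat P_x,P_x)\le C\sigma^2(\Lambda+\eta).$$

The model need not be well specified. In particular, optimal solutions recover every such distribution at rate $\sigma$ as $\sigma\to0$, even with a single latent input. The bound also holds for a mean-field posterior over decoders, since the loss is linear in that posterior and $W_2^2$ is convex.

The theorem rests on the following lemma.

**Lemma 2 (Halving the Distortion).** *Given a feasible solution with finite distortion $D$ and rate $R$, there is a feasible solution with distortion at most $D/2$ and rate at most $R+C\Lambda$.*

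Applied to an $\eta$-optimal solution, the lemma gives $D/(4\sigma^2)\le C\Lambda+\eta$. Theorem 1 then follows from (2).

The proof of Lemma 2 is in Appendix A. Simply shrinking the posterior variances would violate Constraint 2. We instead turn the overlapping posteriors into a partition of latent space, and lay out the data afresh in each cell. Stopping a Brownian motion then produces a new, exactly feasible Gaussian encoder.

### 4.2 NCAI Counts the Output Noise Twice

The NCAI problem separates over inputs, so here we fix $x$. Fix $d$, $L$, distinct centers $c_1,\dots,c_K\in\mathbb R^L$ with $K\ge2$, and positive weights $p_j$ summing to one. Let

$$P=\sum_jp_j\,\mathcal N(ac_j,\sigma^2I).$$

The model is well specified, with a step function as the true decoder. The Bimodal benchmark in Yacoby et al. (2022) is built from conditionals of this form.

**Theorem 3 (Double Counting).** *Let $a/\sigma\to\infty$. Every sequence of $o(1)$-optimal solutions has $D=o(\sigma^2)$. Consequently,*

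$$W_2\Big(\widehat P,\ \sum_jp_j\,\mathcal N(ac_j,2\sigma^2I)\Big)=o(\sigma),\qquad \frac{W_2(\widehat P,P)}{\sigma}\to(\sqrt2-1)\sqrt L.$$

The proof is in Appendix C.2. Gaussian posteriors must become narrow to avoid decoding to the wrong mode, and Constraint 2 forces their means to spread over the prior. The means can then encode the output noise at no extra cost. The network learns that noise, and the predictive adds it again.

## 5 Effect of Relaxing the Constraints

### 5.1 Finite Penalties

Yacoby et al. (2022) also relax the constraints to a Lagrangian. With KL as the divergence, it is

$$\mathcal L+\lambda_1I(x;z)+\lambda_2\,\mathrm{KL}(q(z)\|\gamma),\tag{3}$$

where $q(z)$ is the marginal law of $z$. In this subsection the posteriors may have arbitrary diagonal covariances, or arbitrary full covariances, in any dimension. For $d=1$ both families agree with that of Section 3.

**Theorem 4 (Penalized NCAI).** *Let $\lambda=\min(\lambda_1,\lambda_2)>0$ and $V=\mathbb E\,\mathrm{Var}(y\mid x)$. For an absolute constant $C$, put*

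$$M=CL+\tfrac12\log\log(e+V/\sigma^2)+\eta.$$

*For every solution within $\eta$ of the infimum of (3), there are laws $\widetilde P_x$ such that*

$$\mathbb E_x\mathrm{TV}(\widehat P_x,\widetilde P_x)\le\sqrt{M/(2\lambda)},\qquad \mathbb E_xW_2^2(\widetilde P_x,P_x)\le\sigma^2(4M+L).$$

The proof is in Appendix B. This bound does not depend on the latent dimension.

### 5.2 One Constraint Is Not Enough

**Constraint 2 alone creates a spurious dependence on the input.**

**Theorem 5 (Failure Without Independence).** *Let $d=L=1$ and let $x$ be uniform on $(0,1)$. Let $y=\pm a+\sigma\epsilon$, with equally likely signs, independently of $x$. Minimize $\mathcal L$ subject only to Constraint 2, and take any solutions within $o(1)$ of the infimum as $a/\sigma\to\infty$. For every $\beta<1$ there is $c(\beta)>0$ such that*

$$\liminf\ \Pr_x\Big[\max\{\widehat P_x(y>0),\ \widehat P_x(y<0)\}\ge\beta\Big]\ge c(\beta).$$

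*In particular, $\mathbb E_xW_2^2(\widehat P_x,P_x)=\Omega(a^2)$.*

The sign of $y$ is a fair coin. Yet on a positive fraction of inputs, the fitted model is almost certain of it. The proof is in Appendix C.3.

**Constraint 1 alone leaves holes.** Take $\sigma=1$, $x$ constant and $y\sim\mathcal N(0,2)$. The pair $f(z)=z$, $q_\theta=\mathcal N(y/2,1/2)$ is optimal, because its predictive and posterior are exact.

Multiply $(m,s)$ by $b<1$ and decode with $z/b$. The extra loss vanishes as $b\to1$. Now add $[\Phi(-t)\Phi(-t/b)]^{-1/4}\mathbf 1\{z>t\}$ to the decoder. As $t\to\infty$, this function tends to zero in $L^2(\mathcal N(0,b^2))$, while its norm in $L^2(\gamma)$ diverges. Solutions arbitrarily close to optimal can therefore have arbitrarily large predictive error.

## 6 Discussion

**A good predictive does not require a tight ELBO.** In the setting of Theorem 3, the optimal loss is $\frac d2\log\log(a/\sigma)+O(1)$, as Appendix C.2 shows. With exact posteriors it stays bounded. The gap thus diverges while the predictive error remains $O(\sigma)$, so Theorem 1 cannot be obtained by bounding that gap.

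**Can the bias be corrected by adding less noise at test time?** No fixed amount works for all data. Theorem 3 calls for adding none. For scalar Gaussian data of variance above $\sigma^2$ and $d=1$, the exact posterior is feasible, and the full $\sigma\epsilon$ is needed.

**Limitations and future work.** Our results concern near-global optima of population objectives. They do not cover finite samples, gradient descent, or the correlation and Henze-Zirkler proxies used to implement NCAI. Theorems 3 and 5 give no rate of convergence. We do not know whether the term $d\log 2d$ in Theorem 1, or the iterated logarithm in Theorem 4, is necessary.

## 7 Conclusion

Together, the two NCAI constraints give Gaussian variational inference an error bound that is uniform over data distributions. They do not make it consistent at a fixed noise level. In fixed dimensions, the remaining worst-case bias has exactly the order of the output noise.

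# Appendix

## A Halving the Distortion

In Appendices A and B, $C$ denotes absolute constants and $\zeta\sim\gamma$ is an independent variable. A *partition* divides $\mathbb R^d$, up to a null set, into dyadic cubes $Q$ of side $\ell_Q\le1/2$. We write $\ell=\ell(z)$ for the side of the cube containing $z$, and $\gamma_Q$ for $\gamma$ conditioned on $Q$.

We argue at a fixed $x$ and then average. The constructions are explicit apart from the choice of one number $U$ in Lemma 9. That choice can be made measurably in $x$ by the Jankov–von Neumann selection theorem.

### A.1 From a Decoder to a Feasible Encoder

Let $B_t$ be Brownian motion in $\mathbb R^d$ started at zero. For any stopping time $\tau<1$, the strong Markov property shows that

$$\theta=(B_\tau,\sqrt{1-\tau}),\qquad z=B_1\tag{4}$$

satisfies $z\mid\theta\sim q_\theta$ and $z\sim\gamma$.

**Lemma 6.** *Let $h\in L^2(\gamma;\mathbb R^L)$ be constant on $\mathbb B(z,r(z))$ for almost every $z$, where $0<r\le1/2$. Put $\Psi(z)=\mathbb E_\zeta|h(z+r\zeta)-h(z)|^2$. There is a random $\theta$ with $z\sim\gamma$, with $\mathrm{Var}_{q_\theta}h\le1/16$ almost surely, and with*

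$$\mathbb E\log\frac1s\le\mathbb E\log\frac1r+C\log(2d)+\tfrac12\log\big(1+\mathbb E\log(1+\Psi)\big).$$

*Proof.* Use (4), where $\tau$ is the first time at which the continuous process $\mathrm{Var}(h(B_1)\mid B_t)$ is at most $1/16$.

Fix $z$, and let $|m-z|\le r/2$ and $k\ge2$. If $|w-z|\ge r$, then $|w-m|\ge|w-z|/2$, so

$$\frac{\mathcal N(w;m,(r/k)^2I)}{\mathcal N(w;z,r^2I)}\le k^de^{1/2-k^2/8}.$$

The variance of $h$ under $\mathcal N(m,(r/k)^2I)$ is therefore at most $k^de^{1/2-k^2/8}\Psi(z)$. This is at most $1/16$ whenever

$$k\ge k_0:=16d\sqrt{1+\log(1+\Psi(z))}.$$

Given $B_1=z$, we have $\mathbb E|B_{1-u^2}-z|^2\le u^2(|z|^2+d)$. Markov's inequality at $u=r/k$ gives

$$\Pr(s<r/k\mid z)\le4(|z|^2+d)/k^2\qquad(k\ge k_0).$$

Hence $\tau<1$ almost surely, and

$$\mathbb E[\log(r/s)\mid z]\le\log\max\{k_0,\,2\sqrt{|z|^2+d}\}+\tfrac12.$$

Average over $z$ and apply Jensen's inequality. ∎

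Suppose that $h$ pushes $\gamma$ to the law of a rounding $\bar y$ of $y$. We attach the encoder to the data as follows. Draw $\theta$, then a second latent $z'\sim q_\theta$, and then $y$ from its conditional law given $\bar y=h(z')$. With decoder $h$, this is a feasible solution, and its distortion $D'$ satisfies

$$\sqrt{D'}\le\|y-\bar y\|_2+\|h(z')-h(z)\|_2\le\|y-\bar y\|_2+1/\sqrt8.\tag{5}$$

### A.2 From a Partition to a Decoder

**Lemma 7.** *Take a partition and discrete laws $\mu_Q$, with average entropy $\bar H=\sum_Q\gamma(Q)H(\mu_Q)$. There is a map $h$ that pushes each $\gamma_Q$ to $\mu_Q$ and is constant on $\mathbb B(z,r(z))$ for almost every $z$, where $0<r\le\ell$ and*

$$d\,\mathbb E\log(\ell/r)\le\bar H+Cd\log(2d).$$

*Proof.* Order the children of every dyadic cube. This orders $Q$ lexicographically, and each dyadic subcube is an interval of the order. Cut $Q$ into consecutive intervals $I$ of masses $\gamma(Q)\mu_Q(j)$, and set $h=j$ on the interval for $j$. Let $Q'$ be the largest dyadic cube with $z\in Q'\subset I$, and let $\ell'$ be its side.

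At each level, at most two cubes meet $I$ without lying inside it. Since $\varphi\le1$, it follows that $\gamma(I\cap\{\ell'^d<t\})\le2^{d+1}t$ for all $t>0$. Thus

$$\mathbb E[d\log(\ell/\ell')\mid I]\le\log\frac{2^{d+1}\ell^d}{\gamma(I)}+1.$$

For $z\in Q$ we have $\gamma(Q)\ge\ell^d(2\pi)^{-d/2}e^{-|z|^2-d}$. Averaging gives $d\,\mathbb E\log(\ell/\ell')\le\bar H+Cd$.

Let $r=\operatorname{dist}(z,\partial Q')=\min_ir_i$, where $r_i$ is the distance in coordinate $i$. Given $Q'$, that coordinate has density at most $\inf_{w\in Q'}e^{|w_i|+1}/\ell'$. Hence $\mathbb E(\ell'/r_i)^{1/2}\le C$, and so $\mathbb E(\ell'/r)^{1/2}\le Cd$. By Jensen's inequality, $\mathbb E\log(\ell'/r)\le C\log(2d)$. ∎

The next lemma controls leakage between cells.

**Lemma 8.** *For $u\ge0$ and any measurable $0<t(z)\le1/2$,*

$$\mathbb E_{z\sim\gamma}\log\big(1+\mathbb E_\zeta u(z+t\zeta)\big)\le Cd+\log(1+\mathbb E_\gamma u).$$

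*Proof.* From $|w|^2/2\le|z|^2+|w-z|^2$ we get

$$\mathcal N(w;z,t^2I)\le(4\pi)^{d/2}e^{|z|^2}\varphi(w)\,\mathcal N(w;z,2t^2I).$$

So $\mathbb E_\zeta u(z+t\zeta)\le(4\pi)^{d/2}e^{|z|^2}u^*(z)$, where $u^*$ is the centered Hardy–Littlewood maximal function of $u\varphi$. The weak $(1,1)$ inequality gives $\gamma(u^*>b)\le3^d\,\mathbb E_\gamma u/b$. Integrating this tail yields $\mathbb E\log(1+u^*)\le1+\log(1+3^d\,\mathbb E_\gamma u)$. ∎

### A.3 From a Feasible Solution to a Partition

For a decoder $f$, define

$$v_Q=\mathrm{Var}_{\gamma_Q}f,\qquad \omega_Q=\mathbb E_{z\sim\gamma_Q}\log\big(1+\mathbb E_\zeta|f(z+\ell_Q\zeta)-f(z)|^2\big).$$

For a partition $\pi$, let $R_\pi$, $v$ and $\omega$ be the averages of $d\log(1/\ell_Q)$, $v_Q$ and $\omega_Q$ with weights $\gamma(Q)$.

**Lemma 9.** *For a feasible solution with $D\le1$ and any $A\ge1$, some partition satisfies*

$$R_\pi+A(Lv+\omega)\le R+CA\Lambda.$$

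*Proof.* **A random cube.** Let $g=q_\theta/\varphi$, and draw $b$ uniformly from $(0,g(z))$. Given $(y,\theta,b)$, the law of $z$ is $\gamma$ conditioned on the open set $\{g>b\}$. Let $Q$ be the largest dyadic cube of side at most $s/2$ with $z\in Q\subset\{g>b\}$. These maximal cubes partition $\{g>b\}$. Therefore

$$z\mid(y,\theta,b,Q)\sim\gamma_Q.\tag{6}$$

**Its expected cost.** By (6), $\mathbb Ev_Q\le D\le1$.

Put $\Gamma=\sqrt d\,(|\xi|+|z|+\sqrt d)$. On any cube of side at most $s/2$ containing $z$, we have $|\nabla\log g|\le\Gamma/(s\sqrt d)$, because $s\le1$. The variable $X=\log(g(z)/b)$ is standard exponential. The gradient bound gives $\ell_Q\ge\frac s4\min\{1,X/\Gamma\}$, and so

$$\mathbb E\log(s/\ell_Q)\le C\log(2d).$$

Since $\ell_Q\le s/2$, the densities satisfy $\mathcal N(z,\ell_Q^2I)\le(s/\ell_Q)^de^{|\xi|^2}q_\theta$. A second draw $z'\sim q_\theta$ has $\mathbb E|f(z')-f(z)|^2\le2D$. These two facts give $\mathbb E\omega_Q\le Cd\log(2d)$. Using (1), we obtain

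$$\mathbb E\big[d\log(1/\ell_Q)+A(Lv_Q+\omega_Q)\big]\le R+CA\Lambda.\tag{7}$$

**A single partition.** For each dyadic cube $S$, let $\alpha_S=\Pr(Q=S)/\gamma(S)$. By (6) and $z\sim\gamma$, we have $\sum_{S\ni w}\alpha_S=1$ for almost every $w$. For $U\in(0,1)$, the cubes $S$ with

$$\sum_{S'\supsetneq S}\alpha_{S'}<U\le\sum_{S'\supseteq S}\alpha_{S'}$$

therefore form a partition. If $U$ is uniform, it contains $S$ with probability $\alpha_S$. Its expected cost is then the left side of (7), so some value of $U$ achieves the bound. ∎

### A.4 Proof of Lemma 2

The case $D=0$ is trivial. Otherwise, rescale $y$ and $f$ so that $D=1$. Take any partition $\pi$ with finite $R_\pi$, $v$ and $\omega$. Let $Q$ be the cube of $\pi$ containing $z$, and let $\bar f_Q=\mathbb E_{\gamma_Q}f$.

**The new decoder.** Round $y$ to the nearest point $\bar y$ of the lattice $(2\sqrt L)^{-1}\mathbb Z^L$, so that $|y-\bar y|\le1/4$. Let $\mu_Q$ be the law of $\bar y$ given $z\in Q$. Then $\mathbb E|\bar y-\bar f_Q|^2\le4(1+v)$.

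The lattice sum $\sum_je^{-L|j-\bar f_Q|^2}$ is at most $(1+2\sqrt\pi)^L$. Gibbs' inequality therefore gives $\bar H\le CL(1+v)$. Lemma 7 supplies $h$ and $r$ such that $h(z)$ has the law of $\bar y$ and

$$d\,\mathbb E\log(\ell/r)\le C(\Lambda+Lv).$$

**Its leakage.** Let $u=|h-f|^2$. Since $(Q,h(z))$ has the law of $(Q,\bar y)$, we have $\mathbb Eu\le C(1+v)$. Also,

$$\Psi(z)\le3(\ell/r)^d\Big[\mathbb E_\zeta|f(z+\ell\zeta)-f(z)|^2+\mathbb E_\zeta u(z+\ell\zeta)+u(z)\Big].$$

Lemma 8 gives $Y:=\mathbb E\log(1+\Psi)\le C(\Lambda+Lv+\omega)$.

**The new encoder.** Apply Lemma 6. By (5), the new distortion is at most $(1/4+1/\sqrt8)^2<1/2$. Since $d\log(1+Y)\le d\log d+1+Y$, the new rate is at most

$$R_\pi+C_1(\Lambda+Lv+\omega),$$

where $C_1\ge1$ is an absolute constant. Choose $\pi$ by Lemma 9 with $A=C_1$. The new rate is then at most $R+C\Lambda$. ∎

## B Proof of Theorem 4

Take $\sigma=1$, and let $\bar y$ be the rounding of $y$ to $\mathbb Z^L$. Its entropy is finite because $\mathbb E|y|^2<\infty$.

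**A feasible competitor.** At each $x$, cut the line into intervals $I$ whose Gaussian masses are the probabilities of $\bar y$. Let $h$ take the corresponding values, and put $r=\min\{1/2,\operatorname{dist}(z,\partial I)\}$.

For $t\le1/2$ we have $\gamma(I\cap\{r<t\})\le t$. Hence $\mathbb E\log(1/r)\le H(\bar y\mid x)+C$. Lemma 8, applied to $u=|h-\mathbb E[y\mid x]|^2$, gives

$$\mathbb E\log(1+\Psi)\le C+2\log\big(1+2\,\mathrm{Var}(y\mid x)+L\big).$$

Apply Lemma 6 in one latent coordinate, and leave the others at the prior. By (5), the distortion is at most $L$. Both penalties vanish. Averaging over $x$ with Jensen's inequality, the infimum of (3) is at most

$$H(\bar y\mid x)+CL+\tfrac12\log\log(e+V).$$

**An arbitrary solution.** Let $q(z\mid x)$ be the law of $z$ given $x$, and put

$$\mathcal K=\mathbb E_x\mathrm{KL}(q(z\mid x)\|\gamma)=I(x;z)+\mathrm{KL}(q(z)\|\gamma).$$

Data processing gives $R\ge I(\theta;z\mid x)\ge H(\bar y\mid x)-H(\bar y\mid x,z)$. Gibbs' inequality gives

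$$H(\bar y\mid x,z)\le\tfrac18\mathbb E|\bar y-f|^2+CL\le D/4+CL.$$

So (3) is at least $H(\bar y\mid x)+D/4+\lambda\mathcal K-CL$. Comparing with the competitor yields $D/4+\lambda\mathcal K\le M$.

Let $\widetilde P_x$ be the law of $f(x,z)+\epsilon$ with $z\sim q(z\mid x)$. Pinsker's inequality gives the first bound of the theorem. The coupling used for (2) gives the second. ∎

## C Well-Separated Modes

Take $\sigma=1$ and write $y=ac_J+\epsilon$. Put $\kappa=2\sqrt{\log a}$ and $\Delta=a\min_{i\ne j}|c_i-c_j|$. Constants may now depend on $d$, $L$, the centers and the weights. We use two elementary facts.

- **(F1)** $\Pr(|\xi|\ge\kappa+1)=o(a^{-2})$.
- **(F2)** Suppose $u_a$ and $u_a'$ have the same fixed law $\nu$, and $u_a-u_a'\to0$ in probability. Then $\mathbb E|t(u_a)-t(u_a')|^2\to0$ for every $t\in L^2(\nu)$. This follows by approximating $t$ with bounded Lipschitz functions.

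### C.1 Posteriors of Different Modes Are Far Apart

Let $S_j(x)=\{z:|f(x,z)-ac_j|<\Delta/4\}$. Call $\theta$ *good for $(x,j)$* if $e^{-\kappa}\le s\le1$ and $q_\theta(S_j(x)^c)\le64\kappa/\Delta^2$.

**Lemma 10.** *Suppose Constraint 2 holds and $\mathcal L=O(\log\kappa)$.*

1. *With probability $1-o(1/\log\kappa)$, the parameter $\theta$ is good for $(x,J)$ and $|\xi|\le\sqrt\kappa$.*
2. *If $\theta$ and $\theta'$ are good for the same $x$ and different labels, then $|m-m'|\ge(\kappa-C)(s+s')$.*
3. *If $\theta$ is good for $(x,j)$, then $\gamma(\mathbb B(m,\kappa s/2)\setminus S_j(x))=o(1)$, uniformly in $\theta$ and $x$.*

*Proof.* (1) By Markov's inequality, outside an event of probability $O(\kappa^{-1}\log\kappa)$ we have

$$\log(1/s)\le\kappa,\quad \mathbb E_{q_\theta}|y-f|^2\le\kappa,\quad|\epsilon|\le\Delta/8,\quad|\xi|\le\sqrt\kappa.$$

Then $|y-f|\ge\Delta/8$ off $S_J(x)$, so $\theta$ is good.

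(2) The sets $S_j(x)$ are disjoint, so $\int\min(q_\theta,q_{\theta'})\le C\kappa e^{-\kappa^2/2}$. Put $k=|m-m'|/(s+s')$. Some point lies at distance $ks$ from $m$ and $ks'$ from $m'$. On the ball of radius $e^{-\kappa}$ around it, both densities are at least $(2\pi)^{-d/2}e^{-(k+1)^2/2}$. Hence $(k+1)^2\ge\kappa^2-C\kappa$.

(3) On this ball $\varphi\le e^{\kappa^2/8}q_\theta$, and $e^{\kappa^2/8}\kappa/\Delta^2\to0$. ∎

Below, $\kappa'=\kappa-C-\sqrt\kappa$, with $C$ taken from part 2.

### C.2 Proof of Theorem 3

For disjoint open sets $A_1,\dots,A_K$, let $\delta_A(z)=\max_j\operatorname{dist}(z,A_j^c)$. Define

$$\mathcal E=\inf\big\{\mathbb E_\gamma\log(1/\delta_A):\ \gamma(A_j)=p_j\text{ for all }j\big\}.$$

Parallel slabs show that $\mathcal E<\infty$. No $A_j$ contains a ball of mass greater than $\max_jp_j$. Hence $\delta_A(z)\le|z|+C$, and $\mathcal E>-\infty$.

**Upper bound on the optimal loss.** Fix sets with these masses, and put $k=\kappa+1$. Use (4), stopping when $\delta_A(B_t)\ge k\sqrt{1-t}$. For large $a$ we have $0<\tau<1$ and $ks=\delta_A(m)$. Since $\delta_A(z)\le s(k+|\xi|)$,

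$$\mathbb E\log(1/s)\le\log\kappa+\mathbb E\log(1/\delta_A)+o(1).$$

Choose a measurable map $t$ that pushes each $\gamma_{A_j}$ to $\mathcal N(0,I_L)$. Set $f=ac_j+t$ on $A_j$, and let $y=f(z')$ for a second draw $z'\sim q_\theta$. Then $y\sim P$.

By (F1), $z$ and $z'$ lie in the same $A_j$ except with probability $o(a^{-2})$. Also $s\le(|m|+C)/k\to0$ in probability, so (F2) applies to $t$. Thus $D\to0$. The optimal loss is therefore at most $d\log\kappa+d\mathcal E+o(1)$.

**Lower bound on the rate.** Take $o(1)$-optimal solutions. Let $A_j^a$ be the union of the balls $\mathbb B(m,(\kappa-C)s)$ over all parameters that are good for $j$. By Lemma 10(2), these open sets are disjoint.

Let $G$ be the event in Lemma 10(1). On $G$ we have $z\in A_J^a$ and $\delta_{A^a}(z)\ge\kappa's$. Since $z\sim\gamma$, it follows that $\gamma(A_j^a)\ge p_j-o(1)$ for each $j$, and hence $\gamma(A_j^a)\to p_j$. As $s\le1$,

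$$\mathbb E\log(1/s)\ge\log\kappa-o(1)+\mathbb E[\log(1/\delta_{A^a}(z));G].$$

The functions $\operatorname{dist}(\cdot,(A_j^a)^c)$ are 1-Lipschitz and, for large $a$, at most $|z|+C$. Every subsequence has a further subsequence along which they converge locally uniformly, to limits $\delta_j$. The open sets $A_j=\{\delta_j>0\}$ are disjoint, and $\delta:=\max_j\delta_j\le\delta_A$.

Replace $\delta_{A^a}$ by $\max(\delta_{A^a},b)$, pass to the limit by dominated convergence, and let $b\downarrow0$. This gives

$$\liminf\mathbb E[\log(1/\delta_{A^a});G]\ge\mathbb E\log(1/\delta).$$

If the right side is finite, then $\sum_j\gamma(A_j)=1$. Fatou's lemma gives $\gamma(A_j)\le p_j$, so these masses are exactly $p_j$. In either case the right side is at least $\mathcal E$. Hence $R\ge d\log\kappa+d\mathcal E-o(1)$.

**Conclusion.** Subtracting the two bounds gives $D\to0$. The law of $f(z)$ is thus within $o(1)$ of $P$ in $W_2$. Convolving both with $\mathcal N(0,I_L)$ gives the first claim.

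For the second claim, coupling the two mixtures mode by mode gives the upper bound $(\sqrt2-1)\sqrt L$. The distance to the set of centers is a 1-Lipschitz function, and its $L^2$ norms under the two mixtures tend to $\sqrt{2L}$ and $\sqrt L$. This gives the matching lower bound. ∎

### C.3 Proof of Theorem 5

Define $T$ on $\mathbb R\setminus\{0\}$ by $\Phi(Tu)=\Phi(u)+\frac12\bmod1$. It is an odd involution that preserves $\gamma$. The distance $|u-Tu|$ is bounded away from zero and tends to infinity as $u\to0$. Put $\mathcal E_0=\mathbb E_\gamma\log(2/|z-Tz|)$.

**A dual certificate.** Let $\psi$ be an even Lipschitz function with $\psi'(u)=1/(Tu-u)$, and set

$$F(u,v)=\log\frac2{|u-v|}-\psi(u)-\psi(v).$$

Fix $v>0$. For $u>0$ we have $F(u,v)>F(-u,v)$. For $u<0$, the derivative

$$\partial_uF=\frac1{v-u}-\frac1{Tu-u}$$

has the sign of $Tu-v$. So $u=Tv$ is the unique minimizer of $F(\cdot,v)$.

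Both partial derivatives vanish at $(Tv,v)$, so $F(Tv,v)$ is constant in $v>0$. Normalize $\psi$ to make this constant zero. By symmetry and continuity, $F\ge0$ everywhere. For $v\ne0$, equality holds only at $u=Tv$. Also $2\,\mathbb E_\gamma\psi=\mathcal E_0$.

**Upper bound on the optimal loss.** Fix $n\ge2$. Cut the line into consecutive intervals $I_1,\dots,I_{2n}$ of equal Gaussian mass. For $i\le n$, let $b_i$ and $g_i$ be the midpoint and half-length of the gap between $I_i$ and $I_{i+n}$.

As $n\to\infty$, the step function equal to $g_i$ on $I_i\cup I_{i+n}$ converges almost everywhere to $|z-Tz|/2$, and it stays bounded away from zero. We can therefore choose a Lipschitz function $\rho$, bounded above and away from zero, such that

$$\rho\le(1-1/n)g_i\ \text{ on }I_i\cup I_{i+n},\qquad \mathbb E\log(1/\rho)\le\mathcal E_0+o_n(1).$$

Use (4), stopping when $\rho(B_t)\ge(\kappa+1)\sqrt{1-t}$. For large $a$ we have $s=\rho(m)/(\kappa+1)$. Thus $m-z\to0$ in probability, and $R=\log\kappa+\mathbb E\log(1/\rho)+o(1)$.

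Let $U$ be the quantile rank of $m$, randomized at atoms. It is uniform, and $U-\Phi(z)\to0$ in probability. The identity

$$2nU=(i-1)+n\mathbf 1\{J=+\}+\Phi(\epsilon)$$

defines three independent variables: a uniform index $i\le n$, a fair sign $J$ and a standard Gaussian $\epsilon$. Draw $x$ uniformly from $((i-1)/n,i/n)$, and decode with

$$f(x,z)=a\operatorname{sign}(z-b_i)+\Phi^{-1}\big(2n\Phi(z)\bmod1\big).$$

The quantiles of $m$ converge to those of $\gamma$. So for large $a$, $m$ always lies on the correct side of $b_i$, at distance at least $\rho(m)$. Facts (F1) and (F2) give $D\to0$. Letting $n\to\infty$ afterwards, the optimal loss is at most $\log\kappa+\mathcal E_0+o(1)$.

**Near-optimal solutions.** Given $x$, draw $(\theta_+,z_+)$ and $(\theta_-,z_-)$ independently from their laws given $J=+$ and $J=-$. The laws of $z_+$ and $z_-$ average to $\gamma$.

Let $G$ be the event that both draws satisfy Lemma 10(1). On $G$ we have $|z_+-z_-|\ge\kappa'(s_++s_-)$, and so

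$$\Theta:=\log\frac{|z_+-z_-|}{2\kappa'\sqrt{s_+s_-}}\ge0.$$

By the definitions of $F$ and $\Theta$,

$$\tfrac12\log\frac1{s_+s_-}=\log\kappa'+\psi(z_+)+\psi(z_-)+F(z_+,z_-)+\Theta.$$

Taking expectations on $G$ gives $R\ge\log\kappa+\mathcal E_0+\mathbb E[F+\Theta;G]-o(1)$. The upper bound now forces $F\to0$ and $\Theta\to0$ in probability. Together with $\kappa'(s_++s_-)\le|z_+-z_-|$, the second limit gives $2\kappa s_\pm/|z_+-z_-|\to1$ in probability.

Fix a large $M$. Choose a nondegenerate compact interval $I\subset(0,1)$ on which $|v-Tv|>M$. Then $F$ is bounded away from zero on $\{(u,v):v\in I,\ |u-v|\le M\}$.

For at least one sign, say $+$, we have $\Pr(z_+\in I)\ge\gamma(I)$. So with probability at least $\gamma(I)-o(1)$, the event $G$ holds, $|z_+|\le1$ and $\kappa s_+\ge M/3$. For large $a$, this implies

$$\mathbb B(m_+,\kappa s_+/2)\supset(1-M/9,\ M/9-1).$$

By Lemma 10(3), the corresponding inputs satisfy $\gamma(S_+(x))\ge2\Phi(M/9-1)-1-o(1)$. The decoder exceeds $a/2$ on $S_+(x)$. Taking $M$ large proves the first claim, with $c(\beta)=\gamma(I)$.

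Finally, take $\beta=3/4$. At these inputs, any coupling of $\widehat P_x$ with $P_x$ moves mass $1/4-o(1)$ by at least $a/2$. This gives the bound $\Omega(a^2)$. ∎
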